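\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}^*}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Structural Robustness to Noise at Non-Integer Average Degrees Above Four: Fundamental Limits and Extremal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the structural vulnerability $\Hs$ of a noisy consensus network can be when its average degree is a prescribed real number. We prove that every connected graph with $n$ nodes and average degree $\alpha\ge4$ satisfies $\Hs\ge\beta(\alpha)/2-2/\sqrt n$, where $\beta$ is an explicit piecewise algebraic function. For fixed $\alpha\geq 4$ and $n\to\infty$, the bound is sharp precisely at the integers and at $2d$ explicit points of each interval $(d,d+1)$, one of which is $d+\frac12$. At these non-integer points, asymptotically optimal networks must arrange two consecutive degrees in a fixed pattern, apart from $o(n)$ nodes. At every other $\alpha\ge4$ the optimum is strictly larger than the bound. We find the leading term of the difference as $\alpha\to\infty$, which is of order at most $\alpha^{-7}$.
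\end{abstract}

\section{Introduction}
When the agents of a consensus network are driven by noise, their states fluctuate around the network average. The size of these fluctuations is determined by the Laplacian spectrum \cite{Young,Bamieh}. Since links are costly, a basic design problem is to make the fluctuations as small as possible with a given number of links.

Yaz{\i}c{\i}o\u{g}lu, Abbas, and Shabbir \cite{YAS} formulated this problem through the structural vulnerability $\Hs$. For a connected graph with $n$ nodes, average degree $\tilde d$, and average distance $\tilde\delta$, their main theorem gives
\begin{equation}\label{old}
\frac{(n-1)^2}{2\tilde d n^2}\le \Hs\le\frac{\tilde\delta(n-1)}{4n}.
\end{equation}
Related bounds appear in \cite{Siami,Yi}. Only complete graphs attain the lower bound, so it does not identify the best sparse networks.

The closest earlier work is that of Johnson and Walters \cite{JW} on the average effective resistance, which is asymptotic to $4\Hs$. In our normalization, they proved the asymptotic lower bound $1/(2(\alpha-1))$ at average degree $\alpha$. They also showed that $(\alpha-1)/(2\alpha(\alpha-2))$ is achievable for integers $\alpha\geq3$, and they obtained a better construction at $\alpha=3$ from non-regular graphs of large girth. The idea of treating non-integer average degrees with locally tree-like graphs of mixed degrees comes from their paper.

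This paper improves the lower bounds of \cite{YAS,JW} for large networks of any fixed real average degree $\alpha\ge4$. Between two integers the degrees cannot all be equal, and a sharp bound has to account for the way unequal degrees are placed next to each other. Our contributions are the following.
\begin{itemize}
\item We prove that $\Hs\ge\beta(\tilde d)/2-2/\sqrt n$ whenever $\tilde d\ge4$, where $\beta$ is defined by two algebraic equations (Theorem~\ref{main}). No assumption is made on the individual degrees or on the girth.
\item We determine all $\alpha\ge4$ at which this bound is asymptotically sharp, and the degree pattern of the optimal networks at those values (Theorem~\ref{sharp}). This solves the asymptotic design problem at $2d$ non-integer average degrees in each interval $(d,d+1)$, $d\ge4$.
\item For the remaining $\alpha$, we find the leading correction as $\alpha\to\infty$ (Theorem~\ref{gap}). This determines the asymptotic optimum up to $\mathcal O(\alpha^{-8})$.
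\end{itemize}

Section~\ref{prelim} collects the background. Section~\ref{results} contains the results and their proofs, Section~\ref{num} gives numerical examples, and Section~\ref{concl} discusses what remains open.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Inequalities between vectors are entrywise, and $p^\pm=\max\{\pm p,0\}$. For $p\ge0$, let
\[
g(p)=\tfrac12\big(\sqrt{1+4p}-1\big),\qquad\text{so that}\qquad g(p)+g(p)^2=p .
\]
For $d>2$, put $X_d=\frac{d-1}{d(d-2)}$. Then $g(X_d^2)=\frac1{d(d-2)}$ and $X_d=\frac1d+g(X_d^2)$.

\subsection{Graph Theory Basics}
Graphs $\G=(V,E)$ are simple and undirected, with $n\ge2$ nodes. We write $\mathcal N_v$ for the neighborhood of $v$, $d_v$ for its degree, $\tilde d=2|E|/n$ for the average degree, and $L$ for the Laplacian. The symbols $\E$ and $\Pr$ refer to a uniformly chosen ordered pair $(v,u)$ of adjacent nodes. Thus $\E[f_v]=\sum_vd_vf_v/(n\tilde d)$.

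A \emph{random $N$-lift} of $\G$ replaces each node by $N$ copies and each edge by an independent uniform perfect matching between the copies of its ends. As $N\to\infty$, random lifts converge locally to the universal covering tree of $\G$. Amit and Linial \cite{AL} proved that if $\G$ is connected and $|E|>|V|$, then, with probability tending to one, the lift has edge expansion at least a positive constant depending only on $\G$. By Cheeger's inequality, its second Laplacian eigenvalue is then bounded away from zero.

\subsection{Consensus Networks}
Consider the consensus dynamics on a connected graph, with edge weights in $(0,1]$ and independent unit white noise at each node. The \emph{structural vulnerability} $\Hs(\G)$ is the minimum, over the weights, of the expected steady state population variance. By \cite{YAS},
\[
\Hs(\G)=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_i(L)}=\frac{K_f(\G)}{2n^2},
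\]
where the Kirchhoff index $K_f$ is the sum of the effective resistances over all pairs of nodes. Adding an edge cannot increase $\Hs$. We write
\[
M_n(\alpha)=\min\{\Hs(\G):\ \G\text{ is connected, has $n$ nodes, and }\tilde d\le\alpha\}.
\]

\section{Main Results}\label{results}
We first compare $\Hs$ with the solution of a system of local equations. On $[0,2/3]^2$, the function $g(pq)$ is at most $1/3$. Its partial derivatives are nonnegative, and their sum is $(p+q)/\sqrt{1+4pq}\le4/5$. (The function $25(p+q)^2-64pq$ is convex in each variable and at most $16$ at the corners.) Hence
\[
T_v(r)=\min\Big\{\frac23,\ \frac1{d_v}+Z_v(r)\Big\},\qquad Z_v(r)=\frac1{d_v}\sum_{u\in\mathcal N_v}g(r_ur_v),
\]
defines a monotone $\frac45$-contraction of $[0,2/3]^V$ in the maximum norm. Let $x$ be its fixed point, and put
\[
z_v=Z_v(x),\qquad \Psi(\G)=\frac1n\sum_v\Big(\frac1{d_v}+z_v\Big).
\]
We will often use the comparison principle for monotone contractions: $r\le T(r)$ implies $r\le x$, and $r\ge T(r)$ implies $r\ge x$. Without the truncation at $2/3$, the fixed point equations are the known equations for the Green function of a tree, due to Aomoto \cite{Aomoto}.

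\begin{lem}\label{local}
Let $\G$ be connected.
\begin{enumerate}
\item[(a)] $2\Hs(\G)\ge\Psi(\G)-4/\sqrt n$.
\item[(b)] If $\G$ has minimum degree at least $3$, then $\Hs$ of a random $N$-lift tends to $\Psi(\G)/2$ in probability, and $\limsup_{n}2M_n(\tilde d(\G))\le\Psi(\G)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $s>0$, let $R=(L+sI)^{-1}$ and $r_v=R_{vv}$. All principal submatrices of $L+sI$ have entrywise nonnegative inverses. So, for adjacent $u,v$, the Schur complement of $L+sI$ onto $\{u,v\}$ has off-diagonal entry at most $-1$. This entry equals $-R_{uv}/(r_ur_v-R_{uv}^2)$, and hence $R_{uv}\ge g(r_ur_v)$. Since $(d_v+s)r_v=1+\sum_{u\in\mathcal N_v}R_{uv}$, we get
\begin{equation}\label{res}
(1+s/d_v)\,r_v\ge1/d_v+Z_v(r).
\end{equation}
It follows that $\hat r=\min\{r,2/3\}$ satisfies $\hat r\ge T(\hat r)-2s/3$. The number $e=\max_v(x_v-\hat r_v)^+$ therefore satisfies $e\le4e/5+2s/3$. Thus $e\le10s/3$ and $Z_v(r)\ge z_v-8s/3$.

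We deduce that $r_v\ge1/d_v+z_v-4s$. This is immediate if $r_v\ge4/3$, and follows from \eqref{res} otherwise. Finally, $\tr R\le1/s+2n\Hs(\G)$, and we take $s=1/(2\sqrt n)$.

(b) On the covering tree, the off-diagonal entry above is exactly $-1$, so \eqref{res} is an equality. There, $r_v$ depends only on the image of $v$ in $\G$. Also $r_v\le2/3$ by Rayleigh monotonicity, because $v$ lies in a $3$-regular subtree, whose resistance to infinity is $2/3$. Hence $r\le T(r)$, and so $r\le x$.

By local convergence, the normalized trace of $(L+sI)^{-1}$ on the lift tends to the mean of $r$, which is at most $\Psi(\G)$. If $\lambda_2\ge\lambda>0$, then $2\Hs$ is at most $1+s/\lambda$ times this normalized trace. Letting $N\to\infty$ and then $s\to0$ gives the upper limit. The lower limit follows from (a), since lifting preserves $\Psi$.

To reach every large size $n$, attach a bounded number of leaves to a lift. This does not raise the average degree. It changes $K_f$ by $\mathcal O(n)$, because all resistances are at most $2/\lambda+2$.
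\end{proof}

\subsection{Impact of the Average Degree}
Our bound is the value of $\Psi$ for a pattern with two classes of nodes, $A$ and $B$. A node of class $A$ has degree $k$ and has $j$ neighbors in $B$. A node of class $B$ has degree $l$ and has all its neighbors in $A$. The equations of this pattern make sense even when $j$ is not an integer.

\begin{definition}
For real $\alpha\ge4$, let $d=\lfloor\alpha\rfloor$ and
\[
(k,l)=\begin{cases}(d,d+1)&\text{if }\alpha\le\frac{2d(d+1)}{2d+1},\\ (d+1,d)&\text{otherwise,}\end{cases}
\qquad j=\frac{l(\alpha-k)}{l-\alpha}\in[0,k],\qquad t=\frac jk .
\]
Let $(x_A,x_B)$ be the unique solution in $[0,2/3]^2$ of
\begin{equation}\label{ref}
x_A=\frac1k+(1-t)g(x_A^2)+t\,g(x_Ax_B),\qquad x_B=\frac1l+g(x_Ax_B).
\end{equation}
We define
\[
\beta(\alpha)=\frac{l\,x_A+j\,x_B}{l+j}.
\]
\end{definition}
The contraction argument above gives existence and uniqueness, and comparison gives $X_{d+1}\le x_A,x_B\le X_d\le3/8$.

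We will prove $\Psi\ge\beta$ by adding multiples of the local equations to $\Psi$, in such a way that each edge contributes a nonnegative excess. We now construct the multipliers. Indices $i,h$ range over $\{A,B\}$. Set $\tau=1-t$ and
\begin{gather*}
a_A=1/k,\quad a_B=1/l,\quad (P_{AA},P_{AB},P_{BA},P_{BB})=(\tau,t,1,0),\\
g_{ih}=g(x_ix_h),\quad z_i=x_i-a_i=\textstyle\sum_hP_{ih}g_{ih},\quad\sigma_{ih}=g_{ih}-z_i,\\
\Delta=a_B-a_A,\quad\delta=x_B-x_A,\quad\kappa_i=\frac{x_i}{1+g_{iA}+g_{iB}},\quad\kappa=\kappa_A.
\end{gather*}
The bounds on $x_i$ give $\kappa_i<1/3$. From $g+g^2=p$ we obtain $g_{iB}-g_{iA}=\kappa_i\delta$, and therefore
\begin{equation}\label{sig}
(\sigma_{AA},\sigma_{AB},\sigma_{BA},\sigma_{BB})=(-t\kappa,\ \tau\kappa,\ 0,\ \kappa_B)\,\delta,\qquad\Delta=(1-\tau\kappa)\delta .
\end{equation}
In particular, $\delta$ is nonzero and has the sign of $\Delta$. Define $\nu_{ih}=\nu_{hi}$, $w_i$, and $\rho_i$ by
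\begin{equation}\label{mult}
(1+2g_{ih})\nu_{ih}=w_i+w_h,\qquad w_i=a_i+\sum_hP_{ih}\nu_{ih}x_h,\qquad 1+\rho_i=\frac{\nu_{iB}x_B-\nu_{iA}x_A}{\kappa_i\delta}.
\end{equation}
Eliminating $w$ leaves a monotone affine contraction for the $\nu_{ih}$, so these numbers are well defined. The quantity $\nu_{ih}x_h-(1+\rho_i)\sigma_{ih}$ does not depend on $h$. Averaging it with the weights $P_{ih}$ gives
\begin{equation}\label{stat}
w_i-a_i+(1+\rho_i)\sigma_{ih}=\nu_{ih}x_h\qquad\text{for all }i,h.
\end{equation}
Finally, let
\[
C_{ih}=a_i(x_i-\mu)+a_h(x_h-\mu)+w_i\sigma_{ih}+w_h\sigma_{hi},
\]
where $\mu$ is the unique number for which $C_{AA}=C_{AB}$, and put
\[
\Gamma=C_{BB}-C_{AA},\qquad\omega_i=x_i+w_i-\mu,\qquad\ell_{ih}=\omega_i+\rho_i\sigma_{ih}.
\]

\begin{lem}\label{const}
For every $\alpha\ge4$ and all $i,h$, the following hold.
\begin{enumerate}
\item[(a)] If $(k,l)=(4,5)$, then $0.74\le\nu_{ih}\le1.01$ and $0<\rho_i\le3.65$.\\
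If $(k,l)=(5,4)$, then $2/3\le\nu_{ih}\le8/9$ and $0<\rho_i\le3.5$.\\
If $d\ge5$, then $2/d\le\nu_{ih}<2/(d-7/3)$ and $0<\rho_i<2+10/d$.
\item[(b)] $\ell_{Ah}/\delta<0<\ell_{Bh}/\delta$, $\ \Gamma\ge\frac23\kappa_B\delta^2$, and $\mu<1.01$.
\item[(c)] As $d\to\infty$, uniformly in $\alpha\in[d,d+1)$, each of $d\kappa_i$, $d^2|\delta|$, $d\nu_{ih}/2$, and $\rho_i/2$ equals $1+\mathcal O(1/d)$. Moreover, $|\ell_{ih}|\ge(1-\mathcal O(1/d))|\delta|$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\nu=\nu_{AB}$, $U=\kappa^2/(1-\kappa)$, and $m=(w_B-w_A)/\delta$.

(Bounds on $\nu_{ih}$ and $\kappa_i$:) Let $\bar x_i=\sum_hP_{ih}x_h$ and $D_{ih}=\sqrt{1+4x_ix_h}-\bar x_i-\bar x_h$. By comparison with constant vectors, every $\nu_{ih}$ lies between the smallest and the largest of the three ratios $(a_i+a_h)/D_{ih}$. Also, $g(p)\le p$ gives $1/\kappa_i\le1/x_i+x_A+x_B$.

For $d\ge5$, the bounds $X_{d+1}\le x_i\le X_d$ give
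\[
1-\frac7{3d}<1+\frac2{d^2-1}-2X_d\le D_{ih}\le1+\frac2{d(d-2)}-2X_{d+1}\le\frac d{d+1}.
\]
This proves the stated bounds on $\nu_{ih}$. In addition, $1/\kappa_i\le1/X_{d+1}+2X_d=d+\frac1{d-2}\le d+\frac13$.

For $d=4$ and $t=1$, the solution of \eqref{ref} is $15/44$ for degree $4$ and $16/55$ for degree $5$. For general $t$, comparison and the sign of $g_{AB}-g_{AA}$ show that these values are lower bounds if $k=4$ and upper bounds if $k=5$. In the latter case we also have $x_B\ge\frac14+\frac1{15}$. This gives the first two columns of the following table.
\[
\begin{array}{c|cc|ccc|ccc}
(k,l)&x_A&x_B&D_{AA}&D_{AB}&D_{BB}&1/\kappa_A&1/\kappa_B&U\\\hline
(4,5)&[.34,.375]&[.29,x_A]&[.5,.67]&[.447,.56]&[.4,.53]&\le3.63&\le4.12&\ge.1\\
(5,4)&[\frac4{15},.291]&[.316,.341]&[.45,.6]&[.54,.64]&[.6,.68]&\le4.36&\le4.36&\ge.06
\end{array}
\]
To obtain the middle columns, note that $\bar x_B=x_A$ and that $\bar x_A$ lies between $x_A$ and $x_B$. After $\bar x_A$ is replaced by either of these, each $D_{ih}$ is monotone in each variable and can be evaluated at the endpoints. The stated bounds on $\nu_{ih}$ follow. In all cases, the $\nu_{ih}$ are within a factor $2$ of each other.

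(Bounds on $\rho_i$:) Subtracting the $(A,B)$ and $(B,A)$ instances of \eqref{stat} gives $m=1-\nu+\tau\kappa\rho_A$. The first equation in \eqref{mult} gives
\[
m\delta=(\nu_{iB}-\nu_{iA})x_i/\kappa_i+(\nu+\nu_{ii})\kappa_i\delta .
\]
Since $\nu_{iB}x_B-\nu_{iA}x_A=\nu\delta+x_i(\nu_{iB}-\nu_{iA})$, we obtain
\begin{align}
\rho_i&=\nu/\kappa_i+m-1-(\nu+\nu_{ii})\kappa_i,\label{rho}\\
(1-\tau\kappa)\kappa\rho_A&=\nu(1-\kappa)(1-U)-\nu_{AA}\kappa^2.\label{rhoA}
\end{align}
The right side of \eqref{rhoA} is at least $(5\nu-\nu_{AA})/9>0$. Thus $0<\kappa\rho_A\le\nu(1-U)$, and so $1-\nu\le m\le1-\nu U$. Now \eqref{rho} yields
\[
0<\frac{5\nu-\nu_{ii}}3\le\rho_i\le\nu\Big(\frac1{\kappa_i}-\kappa_i-U\Big)-\nu_{ii}\kappa_i .
\]
In the three cases of (a), the right side is at most
\[
1.01(4.12-.24-.1)-.74(.24)<3.65,\qquad\tfrac89(4.36-.22-.06)-\tfrac23(.22)<3.5,
\]
and $\nu/\kappa_i<2+16/(3d-7)\le2+10/d$, respectively. This proves (a).

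(Signs of $\ell_{ih}$:) By \eqref{sig}, the equation $C_{AA}=C_{AB}$ is equivalent to $(1-\tau\kappa)\omega_A=(1-2\kappa)w_A-a_B$. Equations \eqref{stat} and \eqref{mult} give
\[
w_A=a_A+\nu_{AA}x_A+(1+\rho_A)t\kappa\delta,\qquad2\kappa w_A=\nu_{AA}(x_A-\kappa^2\delta).
\]
Therefore
\begin{equation}\label{om}
(1-\tau\kappa)\,\omega_A/\delta=-(1-\kappa)+t\kappa\rho_A+\nu_{AA}\kappa^2.
\end{equation}
Let $\Lambda=(1-\tau^2\kappa)/(1-\tau\kappa)$, so that $1\le\Lambda\le1+\frac{\kappa}{4(1-\kappa)}\le\frac98$. From \eqref{om} and \eqref{rhoA},
\begin{equation}\label{lAB}
(1-\tau\kappa)\,\ell_{AB}/\delta=-(1-\kappa)+(1-\tau^2\kappa)\kappa\rho_A+\nu_{AA}\kappa^2\le(1-\kappa)\big[\Lambda\nu(1-U)-1\big].
\end{equation}
The bracket is negative if $\nu\le8/9$. In the remaining case $(k,l)=(4,5)$, we have $\kappa>1/4$, so $\Lambda\le1+U$ and $\Lambda\nu(1-U)\le1.01(1-U^2)<1$. Hence $\ell_{AA}/\delta<\ell_{AB}/\delta<0$.

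Next, $\omega_B=\omega_A+(1+m)\delta$, so \eqref{om} gives
\begin{equation}\label{lB}
\ell_{BB}/\delta>\ell_{BA}/\delta=\omega_B/\delta\ge1-\nu+\nu_{AA}\kappa^2>0.
\end{equation}
For $(k,l)=(4,5)$, the last step uses $.74/16>.01$.

(Bounds on $\mu$ and $\Gamma$:) The numbers $\omega_A=\tau\ell_{AA}+t\ell_{AB}$ and $\omega_B$ have opposite signs. Thus $\mu<\max_i(x_i+w_i)\le\frac38+\frac14+1.01\cdot\frac38<1.01$.

We have $\Gamma=C_{AA}+C_{BB}-2C_{AB}=2\delta(w_B\kappa_B-w_A\kappa_A)$. The definition of $\kappa_i$ gives $(\kappa_B-\kappa_A)x_B/\kappa_B=\delta[1-\kappa_A(\kappa_A+\kappa_B)]$. Consequently,
\[
\Gamma=2\kappa_B\delta^2\Big[m+\frac{w_A}{x_B}\big(1-\kappa_A(\kappa_A+\kappa_B)\big)\Big].
\]
Since $m\ge-.01$ and $w_A\ge\frac1{d+1}\ge X_d/2$, the bracket is at least $\frac7{18}-.01>\frac13$. This proves (b). Part (c) follows from (a), the bounds on $x_i$ and $m$, and \eqref{sig}, \eqref{rho}, \eqref{lAB}, \eqref{lB}.
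\end{proof}

The next lemma controls the nonlinear part of the excess of an edge. It holds far from the pattern as well as near it, which is what allows leaves and hubs in $\G$.

\begin{lem}\label{quad}
Let $\alpha\ge4$, let $x_i+\xi$ and $x_h+\eta$ lie in $[0,2/3]$, and put $\gamma=g((x_i+\xi)(x_h+\eta))-g_{ih}$. For real $\zeta,\zeta'$, define
\[
Q=\xi(\xi-\gamma)+\eta(\eta-\gamma)+\nu_{ih}(\xi\eta-\gamma^2)+\rho_i\zeta(\zeta-\gamma)+\rho_h\zeta'(\zeta'-\gamma).
\]
Then $Q\ge c_0(\xi^2+\eta^2+\zeta^2+\zeta'^2)$ for some $c_0=c_0(\alpha)>0$. For all sufficiently large $\alpha$, one can take $c_0$ to be an absolute constant.
\end{lem}
\begin{proof}
Let $(X,c)=(\frac38,\frac5{14})$ if $d=4$, and $(X,c)=(\frac4{15},\frac13)$ if $d\ge5$. In both cases $x_i,x_h\le X$ and $X/(1+g_{ih})\le c$. We claim that
\begin{equation}\label{gam}
-c(\xi^-+\eta^-)\le\gamma\le c(\xi^++\eta^+).
\end{equation}
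For the lower bound, monotonicity lets us assume $\xi,\eta\le0$. Then $g+g^2=p$ gives $|\gamma|\le X(|\xi|+|\eta|)/(1+g_{ih})$.

For the upper bound, we may assume $\xi,\eta\ge0$. Consider $\psi(p,q)=g(pq)-c(p+q)$ on $[x_i,2/3]\times[x_h,2/3]$. It is nonincreasing in either variable as long as the other is at most $X$. Hence $\psi(p,q)\le\psi(x_i,x_h)$ whenever $\min\{p,q\}\le X$. If $p,q>X$, then $\psi(p,q)\le\psi(r,r)$ for $r=(p+q)/2$. The function $\psi(r,r)$ is convex and takes equal values at $r=X$ and $r=2/3$. So $\psi(r,r)\le\psi(X,X)\le\psi(x_i,x_h)$, which proves \eqref{gam}.

Completing squares gives $Q=Q'+\rho_i(\zeta-\gamma/2)^2+\rho_h(\zeta'-\gamma/2)^2$, where
\[
Q'=\xi^2+\eta^2+\nu_{ih}\xi\eta-(\xi+\eta)\gamma-K\gamma^2,\qquad K=\nu_{ih}+\tfrac14(\rho_i+\rho_h)<3 .
\]
It suffices to bound $Q'$ below by a positive multiple of $\xi^2+\eta^2$.

If $\xi\eta\ge0$, then \eqref{gam} gives $Q'\ge[(2+\nu_{ih})/4-c-Kc^2](\xi+\eta)^2$. With $\rho=\max\{\rho_A,\rho_B\}$, the bracket is at least $(28+24\nu_{ih}-12.5\rho)/196$ for $d=4$, and at least $(6+5\nu_{ih}-2\rho)/36$ for $d\ge5$. Both are positive by Lemma~\ref{const}(a).

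If $\xi\eta<0$, then $\gamma$ lies between $c\xi$ and $c\eta$. As $Q'$ is concave in $\gamma$ and symmetric in $\xi,\eta$, it is enough to take $\gamma=c\xi$. Then
\[
Q'=(1-c-Kc^2)\xi^2+(\nu_{ih}-c)\xi\eta+\eta^2 .
\]
This form is positive definite, since $1-c-Kc^2>\frac14$ and $|\nu_{ih}-c|<0.7$.

All these inequalities remain strict in the limit $\nu_{ih}\to0$, $\rho_i\to2$. The last assertion therefore follows from Lemma~\ref{const}(c).
\end{proof}

\begin{theorem}\label{main}
Every connected graph $\G$ with $n$ nodes and average degree $\tilde d\ge4$ satisfies
\[
\Hs(\G)\ge\frac{\beta(\tilde d)}2-\frac2{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Fix any $\alpha\ge4$, for the moment unrelated to $\tilde d$. Put a node in class $A$ if its degree is closer to $k$ than to $l$, and in class $B$ otherwise. For an ordered edge $(v,u)$, let $i$ and $h$ be the classes of $v$ and $u$, and define
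\[
b_v=x_v-z_v,\quad\xi_v=x_v-x_i,\quad\zeta_v=z_v-z_i,\quad\varepsilon_v=b_v-a_i=\xi_v-\zeta_v,\quad\gamma_{vu}=g(x_vx_u)-g_{ih}.
\]
Since $z_v\le1/3$, we have $b_v=1/d_v$ unless $d_v\le2$ and $x_v=2/3$. In that case $1/3\le b_v\le1/d_v$. Hence $\varepsilon_v/\delta$ is nonpositive on $A$ and nonnegative on $B$. Lemma~\ref{const}(b) now gives
\begin{equation}\label{signs}
\ell_{ih}\varepsilon_v=|\ell_{ih}||\varepsilon_v|,\qquad S_v:=\Big(\frac1{d_v}-b_v\Big)\Big(\frac1{d_v}+x_v-\mu\Big)\ge\frac17\Big(\frac1{d_v}-b_v\Big)\ge0 .
\end{equation}
By the definition of $\Psi$,
\[
\frac{\Psi(\G)-\mu}{\tilde d}=\E\Big[\frac1{d_v}\Big(\frac1{d_v}+z_v-\mu\Big)\Big]=\E[S_v]+\E[b_v(x_v-\mu)].
\]
Given $v$, the mean of $g(x_vx_u)-z_v$ is zero. So the last expectation equals $\E[f_{vu}]$, where
\[
f_{vu}=b_v(x_v-\mu)+(w_i-\xi_v-\rho_i\zeta_v)\big(g(x_vx_u)-z_v\big).
\]
Substituting $g(x_vx_u)-z_v=\sigma_{ih}+\gamma_{vu}-\zeta_v$ and using \eqref{stat}, we find
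\[
f_{vu}=a_i(x_i-\mu)+w_i\sigma_{ih}+\ell_{ih}\varepsilon_v+w_i\gamma_{vu}-\nu_{ih}x_h\xi_v+\xi_v(\xi_v-\gamma_{vu})+\rho_i\zeta_v(\zeta_v-\gamma_{vu}).
\]
The identity $g+g^2=p$ gives $(1+2g_{ih})\gamma_{vu}-x_h\xi_v-x_i\xi_u=\xi_v\xi_u-\gamma_{vu}^2$. Together with \eqref{mult}, this shows that
\[
f_{vu}+f_{uv}=C_{ih}+\ell_{ih}\varepsilon_v+\ell_{hi}\varepsilon_u+Q_{vu},
\]
where $Q_{vu}$ is the expression of Lemma~\ref{quad} at $(\xi_v,\xi_u,\zeta_v,\zeta_u)$.

To evaluate $C_{AA}$, give the types $AA$, $AB$, $BA$ the probabilities
\begin{equation}\label{pi}
\frac{\tau}{1+t},\qquad\frac t{1+t},\qquad\frac t{1+t}.
\end{equation}
Under this distribution, $a_i$, $a_ix_i$, and $w_i\sigma_{ih}$ have means $1/\alpha$, $\beta(\alpha)/\alpha$, and $0$. As $C_{AA}=C_{AB}=C_{BA}$, their common value is $2(\beta(\alpha)-\mu)/\alpha$. Writing $p_{BB}=\Pr\{v,u\in B\}$, we arrive at the identity
\begin{equation}\label{id}
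\frac{\Psi(\G)-\mu}{\tilde d}-\frac{\beta(\alpha)-\mu}{\alpha}=\E[S_v]+\E[\ell_{ih}\varepsilon_v]+\frac\Gamma2\,p_{BB}+\frac12\E[Q_{vu}].
\end{equation}
All four terms on the right are nonnegative. Taking $\alpha=\tilde d$ gives $\Psi(\G)\ge\beta(\tilde d)$, and Lemma~\ref{local}(a) completes the proof.
\end{proof}

\begin{remark}
For every $\alpha\ge4$ we have $\beta(\alpha)\ge X_\alpha>1/(\alpha-1)$. Thus, for fixed average degree and $n\to\infty$, Theorem~\ref{main} is strictly stronger than the lower bounds of \cite{YAS,JW} quoted above. To see this, put $p=x_i-g_{ih}$, $q=x_h-g_{ih}$, and $s=p+q\in[0,\frac12]$. Then $g_{ih}=pq/(1-s)$, and
\[
px_i+qx_h=s^2-pq\,\frac{2-3s}{1-s}\ge\frac{s^2(2-s)}{4(1-s)}.
\]
Under \eqref{pi}, the left side has mean $2\beta(\alpha)/\alpha$ and $s$ has mean $2/\alpha$. The right side is convex in $s$, so Jensen's inequality gives the claim.
\end{remark}

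\subsection{Graphs with Extremal Robustness}
We next decide when the bound is attained. The candidates are lifts of graphs that follow the two-class pattern as closely as integrality permits.

\begin{lem}\label{base}
For every rational $\alpha\ge4$, there is a connected graph $\G_\alpha$ of average degree $\alpha$ with the following properties. All degrees are $k$ or $l$, no two nodes of degree $l$ are adjacent, and each node of degree $k$ has $\lfloor j\rfloor$ or $\lceil j\rceil$ neighbors of degree $l$, with mean $j$.
\end{lem}
\begin{proof}
Take sets $A,B$ with $|B|=j|A|/l$, where $|A|$ is sufficiently large and divisible. The prescribed degrees are bounded. Hence the bipartite graph between $A$ and $B$ and the graph inside $A$ exist, by the Gale--Ryser and Erd\H{o}s--Gallai theorems. Their union has average degree $l(k+j)/(l+j)=\alpha$.

If $j\le k-2$, the graph inside $A$ has minimum degree at least $2$. Otherwise $\lfloor j\rfloor\ge2$, and the bipartite graph has this property. Such a graph can be made connected by repeatedly exchanging the ends of two cycle edges in different components. The exchanges preserve the degrees and can be chosen to respect a bipartition. In either case the union becomes connected.
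\end{proof}

Two measures of deviation from the pattern will be useful. In the notation of the proof of Theorem~\ref{main}, let $e=\E|1/d_v-a_i|$. Then
\begin{equation}\label{e}
\Pr\{d_v\notin\{k,l\}\}\le(d+1)(d+2)e,\qquad\Big|\Pr\{v\in B\}-\frac t{1+t}\Big|\le d(d+1)\Big(e+\Big|\frac1{\tilde d}-\frac1\alpha\Big|\Big).
\end{equation}
The second inequality follows from $\E[1/d_v]=1/\tilde d$ and $1/\alpha=a_A+\Delta t/(1+t)$. By \eqref{signs}, the first two terms on the right of \eqref{id} sum to at least $e\min\{\frac17,\min_{i,h}|\ell_{ih}|\}$.

For $v\in A$, let $j_v=k|\mathcal N_v\cap B|/d_v$ and $y_v=(j_v-j)\kappa\delta/k$. For $v\in B$, let $y_v=0$. The definition of $z_v$ gives
\begin{equation}\label{y}
y_v=\zeta_v-\frac1{d_v}\sum_{u\in\mathcal N_v}\gamma_{vu}
\end{equation}
for every $v\in A$, and for every $v\in B$ that has no neighbor in $B$.

\begin{theorem}\label{sharp}
Fix a real number $\alpha\ge4$.
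\begin{enumerate}
\item[(a)] If $j$ is an integer, then $\lim_nM_n(\alpha)=\beta(\alpha)/2$, and random lifts of $\G_\alpha$ attain this limit in probability.
\item[(b)] If $j$ is not an integer, then $\liminf_nM_n(\alpha)>\beta(\alpha)/2$.
\item[(c)] Suppose that a sequence of connected graphs has $n\to\infty$, $\tilde d\to\alpha$, and $\Hs\to\beta(\alpha)/2$. Then all but $o(n)$ nodes are of one of two kinds: degree $k$, with $j$ neighbors of degree $l$ and $k-j$ of degree $k$; or degree $l$, with all neighbors of degree $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $j$ is an integer, the fixed point on $\G_\alpha$ is given by \eqref{ref}, so $\Psi(\G_\alpha)=\beta(\alpha)$. Lemma~\ref{local}(b) gives the upper limit and the statement on lifts. For the lower limit, choose minimizers with $\lfloor\alpha n/2\rfloor$ edges. Then $\tilde d\to\alpha$, and we apply \eqref{id} and Lemma~\ref{local}(a).

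(b), (c) Along a sequence as in (c), Lemma~\ref{local}(a) forces every term on the right of \eqref{id} to tend to zero. Thus $e\to0$ and $p_{BB}\to0$. Lemma~\ref{quad}, \eqref{gam}, and \eqref{y} also give $\E[y_v^2]\to0$. By \eqref{e}, $\Pr\{d_v=k\}\to1/(1+t)>0$, and $j_v$ is an integer whenever $d_v=k$. So $j$ must be an integer.

Furthermore, only $o(n)$ edges lie inside $B$, meet a node with $d_v\notin\{k,l\}$, or meet a node of $A$ with $j_v\ne j$. This proves (c). If (b) failed, a subsequence of minimizers would satisfy the hypotheses of (c) with non-integer $j$, which we have just excluded.
\end{proof}

The non-integer average degrees covered by (a) are
\[
\frac{(d+1)(d+j)}{d+1+j}\qquad\text{and}\qquad\frac{d(d+1+j)}{d+j},\qquad d\ge4,\quad j=1,\dots,d .
\]
For $j=d$, the first value corresponds to bipartite graphs with degrees $d$ and $d+1$ on the two sides. The second is $d+\frac12$, where the nodes of degree $d$ are independent and those of degree $d+1$ induce a perfect matching. The case $j=0$ gives regular graphs and $\beta(d)=X_d$.

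\subsection{Structural Robustness at the Remaining Average Degrees}
If $j$ is not an integer, the number of neighbors in $B$ has to vary over $A$. Our last result gives the cost of this variation for large average degree.

\begin{theorem}\label{gap}
Let $\varphi=j-\lfloor j\rfloor$. For all sufficiently large real $\alpha$, both $\liminf_nM_n(\alpha)$ and $\limsup_nM_n(\alpha)$ have the form
\[
\frac{\beta(\alpha)}2+\Big(\frac32+\mathcal O(1/\alpha)\Big)\frac{\varphi(1-\varphi)}{(1+t)\,\alpha^7},
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
All implied constants below are absolute. By Lemma~\ref{const}(c), $(\kappa\delta/k)^2=(1+\mathcal O(1/d))d^{-8}$ and $y_v=\mathcal O(d^{-3})$. Moreover, if $\varepsilon_v=\varepsilon_u=0$ and $\gamma_{vu}=\mathcal O((|\xi_v|+|\xi_u|)/d)$, then
\begin{equation}\label{three}
Q_{vu}=(3+\mathcal O(1/d))(\zeta_v^2+\zeta_u^2).
\end{equation}

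(Upper bound:) Let $\alpha$ be rational and take $\G=\G_\alpha$. Only the last term of \eqref{id} remains. Comparison gives $x_v\le X_d$, so $|\gamma_{vu}|\le X_d(|\xi_v|+|\xi_u|)$ and \eqref{three} holds on every edge. Since $\xi_v=\zeta_v$, equation \eqref{y} gives $\E[\zeta_v^2]=(1+\mathcal O(1/d))\E[y_v^2]$. Also,
\[
\E[y_v^2]=\Big(\frac{\kappa\delta}k\Big)^2\frac{\varphi(1-\varphi)}{1+t}.
\]
The upper bound follows from \eqref{id} and Lemma~\ref{local}(b). An irrational $\alpha$ can be approached by rationals from below, since $\beta$, $t$, and $\varphi$ are continuous there.

(Lower bound:) Take minimizers with $\tilde d\to\alpha$. We claim that, for some positive $\theta=3-\mathcal O(1/d)$, every edge satisfies
\begin{equation}\label{edge}
Q_{vu}\ge\theta\big[2y_v(\zeta_v-\gamma_{vu})-y_v^2+2y_u(\zeta_u-\gamma_{vu})-y_u^2\big].
\end{equation}
Let $r^2=\xi_v^2+\xi_u^2+\zeta_v^2+\zeta_u^2$. Suppose first that $r<1/(4d^2)$. A nonzero $\varepsilon_v$ has absolute value at least $1/((d+1)(d+2))$, so $\varepsilon_v=\varepsilon_u=0$. Also, $|\gamma_{vu}|\le X_d(|\xi_v|+|\xi_u|)+|\xi_v\xi_u|$, and hence \eqref{three} applies. The bracket in \eqref{edge} is at most $(\zeta_v-\gamma_{vu})^2+(\zeta_u-\gamma_{vu})^2$, which proves the claim in this case. If $r\ge1/(4d^2)$, then $Q_{vu}\ge c_0r/(4d^2)$ by Lemma~\ref{quad}, whereas the bracket is at most $\mathcal O(r/d^3)$. So the claim holds for large $d$.

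Averaging \eqref{edge} and using \eqref{y}, we get $\frac12\E[Q_{vu}]\ge\theta\,\E[y_v^2]$. For $v\in A$, the product $(j_v-\lfloor j\rfloor)(j_v-\lfloor j\rfloor-1)$ is always at least $-\frac14$, and it is nonnegative if $d_v=k$. Equivalently,
\[
(j_v-j)^2\ge\varphi(1-\varphi)+(1-2\varphi)(j_v-j)-\tfrac14\mathbf 1_{\{d_v\ne k\}}.
\]
Counting the edges between the classes gives
\[
\E[(j_v-j)\mathbf 1_{\{v\in A\}}]=k\big(\Pr\{v\in B\}-p_{BB}-t\Pr\{v\in A\}\big).
\]
Combining these facts with \eqref{e}, we obtain, as $n\to\infty$,
\[
\frac12\E[Q_{vu}]\ge(3-\mathcal O(1/d))\frac{\varphi(1-\varphi)}{(1+t)d^8}-\mathcal O\big(d^{-5}e+d^{-7}p_{BB}\big)-o(1).
\]
By Lemma~\ref{const}, the other three terms of \eqref{id} sum to at least a positive absolute constant times $d^{-2}e+d^{-5}p_{BB}$. They absorb the error term when $d$ is large. The left side of \eqref{id} is $(\Psi(\G)-\beta(\alpha))/\alpha+o(1)$, and Lemma~\ref{local}(a) completes the proof.
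\end{proof}

\section{Numerical Results}\label{num}
Table~\ref{tab} compares the asymptotic lower bounds at four of the eight average degrees in $(4,5)$ covered by Theorem~\ref{sharp}(a). The last column, obtained by solving \eqref{ref}, is the limit of $M_n(\alpha)$.

\begin{table}[h]\centering
\caption{Earlier lower bounds and the optimal structural vulnerability as $n\to\infty$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$&$(k,l,j)$&$1/(2\alpha)$ \cite{YAS}&$1/(2\alpha-2)$ \cite{JW}&$\beta(\alpha)/2$\\\hline
$25/6$&$(4,5,1)$&0.1200&0.1579&0.1762\\
$40/9$&$(4,5,4)$&0.1125&0.1452&0.1593\\
$9/2$&$(5,4,4)$&0.1111&0.1429&0.1565\\
$24/5$&$(5,4,1)$&0.1042&0.1316&0.1423\\\hline
\end{tabular}
\end{table}

Lemma~\ref{local}(b) also gives constructions below average degree four. Take a node $o$ and nodes $p_i,q_i,r_i,s_i$ for $i\in\mathbb Z_4$, with edges
\[
op_i,\quad p_iq_i,\quad q_ir_i,\quad p_is_i,\quad q_is_i,\quad r_is_i,\quad r_is_{i+1}.
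\]
This graph has minimum degree $3$ and average degree $56/17$. Assign the values $.4669$, $.5651$, $.5816$, $.5656$, $.4692$ to $o,p_i,q_i,r_i,s_i$, respectively. Substitution shows that $T$ does not increase any of them, so $\Psi\le9.1929/17$.

Let $a(\alpha)$ be the limiting minimum average resistance in the model of \cite{JW}, where parallel edges are allowed. This function is convex \cite[Corollary~7]{JW}, and $a(2)\le2$. Hence
\[
a(3)\le\frac5{22}\cdot2+\frac{17}{22}\cdot\frac{2\cdot9.1929}{17}<1.2903,
\]
which slightly improves the value $1.2908$ of \cite[Theorem~1]{JW}.

\section{Conclusion}\label{concl}
For large networks of any fixed average degree $\alpha\ge4$, we strengthened the lower bound in \eqref{old} to $\beta(\alpha)/2-2/\sqrt n$. The new bound is asymptotically sharp exactly when its two-class pattern has integer parameters, and optimal networks must then follow that pattern at almost every node.

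Two problems remain open. When $j$ is not an integer, we know the optimum only up to the error in Theorem~\ref{gap}, and only for large $\alpha$. An exact answer would have to describe how the nodes with $\lfloor j\rfloor$ and $\lceil j\rceil$ neighbors in $B$ are arranged. For $2<\alpha<4$, our estimates on the multipliers do not apply, and we do not determine the optimum.

\end{document}
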